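# A Short Proof of the Reduction from Cooperation to Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesari and Della Vecchia bound the regret of a network of randomly activated agents in terms of the regret of one learner with delayed feedback. We prove their theorem in half a page, without auxiliary lemmas. The graph enters through one observation: two neighbours cannot each be activated before the other. This covers single and multiple activations together and removes a factor $1/(1-e^{-1})$ from the second bound. For bandits, we make explicit a hypothesis that the original proof uses, show that its algorithm needs it, and give another algorithm that avoids it at the cost of a constant factor.

**Keywords:** multiagent learning, delayed feedback, network regret, independence number

## 1. Introduction

Many prediction services run on several servers at once. A request reaches one server, which must answer immediately, and the outcome takes time to reach the others. One would like to know how much worse such a system performs than a single learner.

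The model places agents on the vertices of a finite undirected graph $G$. In round $t$, a random set $\mathcal A_t$ of agents is active. Each $v\in\mathcal A_t$ predicts $x_t(v)\in\mathcal X$ and pays $\ell_t(x_t(v))$, where the losses are fixed in advance. Feedback crosses one edge per round, for at most $d$ rounds. The network regret is

$$
R_T=\sup_{x\in\mathcal X}\ \mathbb E\left[\sum_{t=1}^T\sum_{v\in\mathcal A_t}\big(\ell_t(x_t(v))-\ell_t(x)\big)\right]. \tag{1}
$$

The bounds depend on $G$ through $\alpha_d$, the largest number of agents at pairwise distance greater than $d$.

The main result of Cesari and Della Vecchia (2021, Theorem 6) converts a guarantee for one delayed learner into a bound on (1). We give a shorter proof that uses only independence and the Cauchy–Schwarz inequality.

Section 3 recalls the delayed setting, and Section 4 contains the whole proof. We use the same hypothesis and the same notion of regret as the original proof. Section 5 and Appendix A, which the proof does not need, show that two stronger readings of the original statement are false.

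## 2. Related work

Cooperation among nonstochastic learners goes back to Awerbuch and Kleinberg (2008). Cesa-Bianchi et al. (2019) obtained bounds in terms of $\alpha_d$ for bandit agents that are always active. Cesa-Bianchi et al. (2020) treated random activations with full information and no delay. Cesa-Bianchi et al. (2024) later analysed an exponential-weights algorithm with random activations, delays and feedback graphs. For one learner with delays, see Weinberger and Ordentlich (2002), Joulani et al. (2016), and Zimmert and Seldin (2020).

Cesari and Della Vecchia (2021) start from an algorithm whose regret over $n$ rounds with total delay $D$ is at most

$$
F(n,D)=a+\sqrt{b_1n}+\sqrt{b_2D}+\sqrt{c_1n+c_2D}, \tag{2}
$$

where the nonnegative coefficients may depend on any parameter of the problem. Let $Q=\mathbb E|\mathcal A_t|>0$ and

$$
B(\kappa)=a\kappa+Q\sqrt{b_1\frac{\kappa}{Q}T}+Q\sqrt{b_2dT}+Q\sqrt{c_1\frac{\kappa}{Q}T+c_2dT}. \tag{3}
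$$

Their theorem gives $R_T\le B(\alpha_d)$ for single activation. For multiple activations with full information, it gives $R_T\le B\big((\alpha_d+Q)/(1-e^{-1})\big)$.

Their proof, the only one we know, rests on three lemmas.

1. A delay lemma is proved by conditioning on the distance to the nearest active agent.
2. A graph inequality for single activation is imported. It is proved by greedy deletion of neighbourhoods (Cesa-Bianchi et al., 2020, Lemma 2; see also Mannor and Shamir, 2011).
3. A second graph inequality is imported for multiple activations. Its proof splits the vertices into two classes, applies the first inequality to one class, and solves a constrained maximization for the other (Cesa-Bianchi et al., 2019, Lemma 3; see also Cesa-Bianchi et al., 2024, Lemma 1).

We replace the first lemma by a count of pairs of rounds, and the other two by one argument about first activations. That argument adapts Boppana's random-order proof of the Caro–Wei bound (Alon and Spencer, 2004), whose weighted form appears in Emek et al. (2012) and Boppana et al. (2018). Here the activations themselves supply the order, and ties account for the extra term $Q$. We keep the reweighting step (5) from Cesa-Bianchi et al. (2020) and Cesari and Della Vecchia (2021).

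Section 5 combines known devices: grouping agents around centres (Bar-On and Mansour, 2019), sampling a random round from a block (Awerbuch and Kleinberg, 2004), and alternating between copies of a learner (Weinberger and Ordentlich, 2002). Qiu et al. (2026) also use blocks and two alternating copies, in a gossip model where all agents are active.

## 3. One learner with delayed feedback

An algorithm ALG plays $n\le T$ rounds without knowing $n$. In round $i$ it predicts $y_i\in\mathcal X$ and pays $g_i(y_i)$. The feedback for that round arrives at the end of round $i+d_i\le n$, where $0\le d_i\le d$. The guarantee we consider is

$$
\mathbb E\left[\sum_{i=1}^n\big(g_i(y_i)-g_i(x)\big)\right]\le F\Big(n,\sum_{i=1}^n d_i\Big)\qquad\text{for all }x\in\mathcal X. \tag{4}
$$

It is required for all fixed sequences of admissible losses and delays, and the expectation is over internal randomness. For example, Zimmert and Seldin (2020) achieve $F(n,D)=4\sqrt{kn}+\sqrt{8D\ln k}$ for $k$-armed bandits with losses in $[0,1]$.

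## 4. From one delayed learner to a network

Let $\mathcal N_d(v)$ be the set of agents within distance $d$ of $v$, including $v$. We say that $v$ *hears* round $t$ if $\mathcal A_t$ meets $\mathcal N_d(v)$. In that case, feedback from round $t$ reaches $v$ at the end of round $t+\operatorname{dist}(v,\mathcal A_t)\le t+d$.

**Activations.** The sets $\mathcal A_1,\mathcal A_2,\dots$ are i.i.d. and independent of the agents' internal randomness. We write $q(v)=\mathbb P(v\in\mathcal A_t)$, so that $Q=\sum_v q(v)$. Under *single activation*, exactly one agent is active in each round. Under *multiple activation*, agents are active independently of one another.

---

**Algorithm 1** (the reduction of Cesari and Della Vecchia)

Each agent $v$ keeps a copy of ALG. In each round $t$:

1. Let $x_t(v)$ be the copy's next prediction. If $v$ is active, it plays $x_t(v)$ and broadcasts the feedback.
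2. Round $t$ counts as a round of the copy if and only if $v$ hears it.
3. The copy is given the feedback of each heard round when it first reaches $v$.

---

As in the original analysis, the copy's clock counts heard rounds whose messages are still travelling. Algorithms that only react to received feedback, such as SOLID (Joulani et al., 2016), do not need this count. For any other full-information algorithm, an agent that knows $G$ and $q$ can draw from the conditional law of $x_t(v)$ given its messages, which leaves (1) unchanged.

**Feedback type.** The feedback may be full, bandit or semi-bandit. We need only that, conditionally on the activations, each copy obeys (4) on the feedback it is given. This is the first inequality of the original proof. With full information it is automatic, because each copy faces a fixed sequence of losses and delays. With partial feedback it is a hypothesis, which we examine in Section 5.

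**Theorem 1** *Let ALG be an algorithm for experts or bandits whose copies in Algorithm 1 obey (4). Then $R_T\le B(\alpha_d)$ under single activation, and $R_T\le B(\alpha_d+Q)$ under multiple activation.*

**Proof** All sums over agents are restricted to those with $q(v)>0$. Let $Z_t(v)$ indicate that $v$ hears round $t$, and put

$$
p_v=\mathbb E Z_t(v),\qquad W=\sum_v \frac{q(v)}{p_v}.
$$

*The regret is at most $B(W)$.* Let $n_v$ and $D_v$ be the number of rounds and the total delay of $v$'s copy. Then $\mathbb E n_v=p_vT$. Each unit of delay corresponds to a distinct pair of heard rounds $t<s\le t+d$. There are at most $dT$ candidate pairs, each heard with probability $p_v^2$, so $\mathbb E D_v\le p_v^2dT$.

Fix $x\in\mathcal X$. Since $r_t(v)=\ell_t(x_t(v))-\ell_t(x)$ is independent of $\mathcal A_t$,

$$
\mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}r_t(v)
=\sum_v\frac{q(v)}{p_v}\,\mathbb E\sum_{t=1}^T Z_t(v)r_t(v)
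\le\sum_v\frac{q(v)}{p_v}\,\mathbb E F(n_v,D_v). \tag{5}
$$

The constant term of $F$ contributes $aW$. Every other term has the form $\sqrt{\beta n+\gamma D}$, and by Cauchy–Schwarz it contributes at most

$$
\sqrt{Q\sum_v q(v)\,\frac{\mathbb E[\beta n_v+\gamma D_v]}{p_v^2}}
\le Q\sqrt{\beta\frac WQ T+\gamma dT}.
$$

These contributions add up to $B(W)$.

*Bounding $W$.* Let the activations run forever, and call $v$ a *leader* if it is activated strictly before every other agent of $\mathcal N_d(v)$. Two agents within distance $d$ cannot both be leaders, so there are at most $\alpha_d$ leaders. Considering the first round that $v$ hears, we get

$$
\alpha_d\ \ge\ \sum_v\mathbb P(v\text{ is a leader})
=\sum_v\frac{\mathbb P\big(\mathcal A_1\cap\mathcal N_d(v)=\{v\}\big)}{p_v}.
$$

Under single activation the numerator is $q(v)$, so $W\le\alpha_d$. Under multiple activation it is

$$
q(v)\prod_{u\in\mathcal N_d(v)\setminus\{v\}}(1-q(u))\ \ge\ q(v)(1-p_v),
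$$

so $W-Q\le\alpha_d$. Since $B$ is nondecreasing, the theorem follows. ∎

### 4.1 One active agent per round

Here $Q=1$, and Theorem 1 is the first bound of Cesari and Della Vecchia with the same constants:

$$
R_T\le a\alpha_d+\sqrt{b_1\alpha_dT}+\sqrt{b_2dT}+\sqrt{c_1\alpha_dT+c_2dT}.
$$

### 4.2 Several active agents per round

Here Theorem 1 gives their second bound with every factor $1/(1-e^{-1})$ replaced by $1$:

$$
R_T\le a(\alpha_d+Q)+Q\sqrt{b_1\Big(\frac{\alpha_d}{Q}+1\Big)T}+Q\sqrt{b_2dT}+Q\sqrt{c_1\Big(\frac{\alpha_d}{Q}+1\Big)T+c_2dT}.
$$

## 5. Bandit algorithms that need their own feedback

The usual bandit guarantee assumes that the learner sees the loss of the arm it chose. A copy in Algorithm 1 may instead see the loss of an arm that a neighbour chose. The original proof applies (4) in this situation without comment, but the usual guarantee does not justify that step.

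**Proposition 2** *There is a two-armed bandit algorithm that satisfies (4) with absolute constants when run alone, but for which Algorithm 1 has $R_T\ge(T-3)/2$ under single activation.*

**Proof** In round 1, ALG chooses arm 1. In round 2, it chooses arm 1 if the first feedback has arrived and arm 2 otherwise. From round 3 it runs a fresh copy of the algorithm of Zimmert and Seldin, with one exception: if the feedback for round 2 names an arm that it did not choose in that round, it plays arm 1 forever. The exception never occurs when ALG runs alone, so (4) holds with $F(n,D)=2+4\sqrt{2n}+\sqrt{8D\ln2}$.

Take two adjacent agents, $d=1$, $q\equiv1/2$ and $\ell_t\equiv(1,0)$. Both agents hear every round. Only one has the first feedback before round 2, so their copies choose different arms in that round. The agent that is inactive in round 2 therefore plays arm 1 from round 4 on. ∎

If only the usual guarantee is available, the following algorithm recovers the bounds of Theorem 1 up to a constant factor. It uses knowledge of $G$, $Q$ and $T$, and shared randomness. We do not know whether the factor can be removed.

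---

**Algorithm 2** (cells and blocks)

Set $L=\lceil\alpha_d/Q\rceil$ and $\Delta=\lceil d/L-1/2\rceil$. If $T<L$, always play the first prediction of ALG. Otherwise:

1. Choose a maximal set of centres at pairwise distance greater than $d$. Assign every agent to a centre within distance $d$. This forms at most $\alpha_d$ cells.
2. Split time into blocks of length $L$. Each cell has one copy of ALG for odd blocks and one for even blocks. Its members simulate both from a shared seed, and its centre rebroadcasts their feedback.
3. Throughout block $j$, the active members play the prediction $y_j$ of the copy in charge.
4. Draw $\tau_j$ uniformly from the rounds of block $j$ in which some member was active. Let $g_j=\ell_{\tau_j}$, or $g_j=0$ if there is no such round. Give the copy the feedback of $y_j$ on $g_j$, delayed by $\Delta$ of its own rounds.

---

**Theorem 3** *Suppose that ALG satisfies (4) when run alone, with any of the three feedback types, and that the zero loss is admissible. Then Algorithm 2 has $R_T\le4\sqrt2\,B(\kappa)$, where $\kappa=\alpha_d$ under single activation and $\kappa=\alpha_d+Q$ under multiple activation.*

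**Proof** Note that $\alpha_d\le LQ\le\kappa$. If $T<L$, then $R_T\le QT\,F(1,0)\le B(QT)\le B(\kappa)$.

Otherwise, pad the losses with zeros so that each copy plays $n=\lceil T/(2L)\rceil\le T/L$ blocks. Between the end of a block and the first use of its feedback there are $(2\Delta+1)L\ge2d$ rounds, enough for the feedback to reach the whole cell. Also $0\le\Delta\le\min\{d,2d/L\}$. The losses $g_j$ are independent of the copies' internal randomness, so each copy has expected regret at most $F(n,n\Delta)$.

Fix $x\in\mathcal X$ and a cell $C$ with $\mu=L\sum_{v\in C}q(v)>0$. A block contains an activation in $C$ with probability $h\ge1-e^{-\mu}\ge\mu/(1+\mu)$. Each round of block $j$ has on average $\mu/L$ active members and equals $\tau_j$ with probability $h/L$, independently of $y_j$. The cell's expected regret is therefore $\mu/h\le1+\mu$ times the sum of its copies' expected regrets. Summing over cells gives

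$$
R_T\le2(\alpha_d+LQ)F(n,n\Delta)\le4LQ\,F\Big(\frac TL,\frac{2dT}{L^2}\Big)\le4\sqrt2\,B(LQ)\le4\sqrt2\,B(\kappa).\qquad∎
$$

## Appendix A. The order of supremum and expectation

Cesari and Della Vecchia define regret against the best prediction in hindsight. Their proof fixes $x$ before taking expectations, so the quantity it bounds is (1). Under single activation the order does not matter, because the comparator's loss is deterministic. Under multiple activation it does. The example below uses the fact that the coefficients in (2) may depend on $T$.

**Proposition 4** *Under multiple activation with full information, the bound $B\big((\alpha_d+Q)/(1-e^{-1})\big)$ can fail if the supremum in (1) is moved inside the expectation.*

**Proof** Take three experts with losses in $[0,1]$, $d=1$, and $T$ a large multiple of 4. Let $\ell_t$ be $(1,0,1)$ for odd $t\le T/2$, $(0,1,1)$ for even $t\le T/2$, and $(0,0,1)$ for $t>T/2$.

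ALG follows a script: it predicts $(\frac12,\frac12,0)$ in its first $T/2$ rounds and $(0,0,1)$ afterwards. If the feedback of some round $i$ arrives without delay or differs from $\ell_i$, it switches permanently to two alternating copies of anytime Hedge. These have regret at most $K\sqrt m$ over $m$ rounds, for an absolute constant $K$.

Suppose the script is followed for $s$ of $n\le T$ rounds. The first $s-1$ delays equal 1 and the first $s-2$ losses are as scripted. Hence $s-1\le D\le T$, and the regret is at most

$$
(s-T/2)_++3+K\sqrt{n-s}.
$$

If $s\le T/2$, this is at most $3+K\sqrt n$. Otherwise, since $K\sqrt{T-s}\le(T-s+K^2)/2$, it is at most $4+K^2/2+\sqrt{TD/4}$. Thus (4) holds with $a=4+K^2/2$, $b_1=b_2=1/T$, $c_1=K^2$ and $c_2=T/4$.

Now take a clique of $T^7$ agents with equal activation probabilities and $Q=\sqrt T$. The bound in question equals $QT/2+O(\sqrt T)$.

With probability $1-O(T^{-4})$, every round has an active agent and no agent is active twice. On this event every active agent follows the script. The regret in hindsight is then

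$$
X_3+\tfrac12|X_1-X_2|,
$$

where $X_1,X_2,X_3$ count the activations in the three groups of rounds. Both this expression and the actual regret are always at most $X_1+X_2+X_3$ in absolute value, and that sum has second moment $O(T^3)$. By Cauchy–Schwarz, their expectations differ by $o(1)$.

Finally, $\mathbb EX_3=QT/2$, while $X_1$ and $X_2$ are i.i.d. binomials with variance of order $T^{3/2}$. The expected regret in hindsight is therefore $QT/2+\Theta(T^{3/4})$, which exceeds the bound for large $T$. ∎
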